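\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, geometry, hyperref, tcolorbox}

\newtheorem*{thm*}{Theorem}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathbb{C}}
\newcommand{\agenda}{\overline{X}}
\newcommand{\flip}{\operatorname{flip}}
\newcommand{\fAND}{\mathrm{AND}}
\newcommand{\fOR}{\mathrm{OR}}
\newcommand{\fXOR}{\mathrm{XOR}}

\title{Classifying the Independent Judgment Aggregation Rules on Every Finite Boolean Agenda}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
Given an agenda, what are all the consistent ways for $n$ judges to decide it one proposition at a time? Zhang posed this as a long-term goal. We answer it for every finite agenda of two-valued propositions, assuming neither monotonicity nor unanimity. Each minimal inconsistent set imposes one of four explicit conditions, selected by a group of negations attached to the set. For unanimity-preserving rules, a graph then shows which propositions force AND, OR, XOR or a dictatorship; every other proposition admits doubly exponentially many aggregation functions. We also treat a many-valued compound proposition that \emph{separates} and \emph{conceals} its premises. There, the independent unanimity-preserving rules that treat the judges symmetrically are geometric means of zeros and roots of unity, and they exist only if the compound is the corresponding product.
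\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the framework of List and Pettit \cite{LP}, anticipated by Wilson \cite{W75}, each of $n$ judges holds a consistent opinion on an agenda of logically related propositions, and the group must form a consistent opinion of its own. A rule is \emph{propositionwise independent} (PI) if it decides each proposition from the votes on that proposition alone. The central theorems of the subject identify the agendas on which such rules must be degenerate \cite{DL07, DL13, DH10, NP10}.

Zhang \cite{Z} argued that one should ask for the full list of rules instead. He found the unanimity-preserving ones for connected agendas made of compound propositions together with all their symbols. Only dictatorships, OR, AND and XOR occur (see also \cite{DH09}). He observed that other agendas have stranger rules, and he named the explicit classification of the PI rules on an arbitrary agenda as a long-term goal.

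We give this classification. Let $Y$ be a minimal inconsistent subset of the agenda. Call a subset of $Y$ a \emph{symmetry} if reversing one's opinion on exactly that subset always turns a consistent opinion on $Y$ into another. The symmetries form a group, and their union is the \emph{core} of $Y$. This group is all we need to know about $Y$.

\begin{thm*}[Theorem~\ref{thm:main}, paraphrased]
A PI rule on a finite two-valued agenda is consistent if and only if the following holds for every minimal inconsistent set $Y$, each of whose members the rule sometimes accepts.
\begin{itemize}
\item If the core is empty, then any winning coalitions for the members of $Y$ have a judge in common.
\item Otherwise a committee $S$ decides the core, and each judge in $S$ has a veto on the rest of $Y$. On a core of size two, the committee uses any function and its dual. On a larger core whose symmetries are its even subsets, it uses XOR with suitable signs. On any other core, $S$ is a single judge, whose opinion is adopted up to a fixed symmetry.
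\end{itemize}
\end{thm*}

Here are two examples, neither of which contains all of its symbols.
\begin{itemize}
\item Take the propositions $P \vee Q$ and $\neg P \vee Q$ from the end of \cite{Z}. A rule lists the sets of dissenters that defeat the first proposition and the sets that defeat the second. It is consistent exactly when every set in one list meets every set in the other.
\item Take the propositions $\{$the first test is positive, the second test is positive, the laboratory is accredited and the tests agree$\}$, or $\{P, Q, R \wedge (P \leftrightarrow Q)\}$. A unanimity-preserving rule is consistent exactly when it uses the same function for $P$ and $Q$, and every judge who can affect that function has a veto on the third proposition.
\end{itemize}

We prove two further theorems. Theorem~\ref{thm:blocks} concerns unanimity-preserving rules. It determines, on every agenda, which propositions force one of Zhang's four kinds of function. It also characterizes the agendas on which all such rules are monotone. Theorem~\ref{thm:many} carries over to finite-valued logic Zhang's observation that the rule must copy the logical form of the compound proposition. It applies to rules that treat the judges symmetrically, under two hypotheses on the compound that are automatic in his setting.

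The monotone case of our main theorem is the intersection property of Nehring and Puppe \cite{NP07}. The closest general results come from clone theory. The work of Zhuk \cite{Zhuk} and of David and Zhuk \cite{DZ} shows which \emph{kinds} of condition can be imposed on a rule. It describes the conditions imposed by a particular agenda through a closure under logical definitions. Our contribution is to read the conditions directly off the agenda, with no closure to compute. The new step is Proposition~\ref{prop:extension}.

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:setup} reduces the problem to subspaces over $\F$, and Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:blocks} and~\ref{sec:many} prove the two further theorems. Section~\ref{sec:compare} compares them with earlier work, and Section~\ref{sec:conclusion} says what remains open.

\section{Preliminaries and Definitions}
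\label{sec:prelim}

\subsection{Agendas and Rules}

An \emph{agenda} $\agenda$ is a finite set of propositions, closed under negation and containing no tautology or contradiction. A \emph{rational judgment} accepts exactly the members of $\agenda$ that are true under some truth assignment. We write $1$ for true and $0$ for false, and we compute in $\F$. The judges are $[n] = \{1, \ldots, n\}$, and $\mathbf{1}$ is the all-ones vector. For $h\colon \F^n \to \F$, put $\flip(h)(x) = 1 + h(x + \mathbf{1})$. For $S \subseteq [n]$, the functions $\fAND_S$, $\fOR_S$ and $\fXOR_S$ are the conjunction, disjunction and sum of the arguments in $S$.

A \emph{PI rule} is a family $f$ of functions $f_p\colon \F^n \to \F$, one for each $p \in \agenda$, with $f_{\neg p} = \flip(f_p)$. The group accepts $p$ when $f_p$, applied to the votes on $p$, gives $1$. We use the following terms.
\begin{itemize}
\item $f$ is \emph{consistent} if the group's judgment is rational whenever all $n$ individual judgments are.
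\item A coalition $C \subseteq [n]$ \emph{wins} $p$ if $f_p$ is $1$ on the indicator vector of $C$. Thus $C$ wins $\neg p$ exactly when $[n] \setminus C$ does not win $p$. A superset of a winning coalition need not win.
\item $f$ is \emph{unanimity-preserving} (UP) if $[n]$ wins every $p$. Likewise, a single function $h$ is UP if $h(\mathbf{1}) = 1$ and $h(0) = 0$.
\item $f$ is \emph{Arrovian} if it is consistent and UP.
\end{itemize}

\subsection{Critical Sets and Their Symmetries}

A set $Y \subseteq \agenda$ is \emph{critical} if it is inconsistent and all its proper subsets are consistent. A PI rule is consistent exactly when the group never accepts all of a critical set.

The \emph{pattern} of a judgment on $Y$ is the vector in $\F^Y$ with a $1$ at each member that the judgment \emph{rejects}. Let $R_Y$ be the set of patterns of rational judgments. It contains every unit vector $e_p$, and it does not contain $0$. We call any subset of $\F^Y$ with these two properties a \emph{critical relation}. For a critical relation $R$, put
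\[
H(R) = \{t \in \F^Y : R + t = R\},
\]
and write $H_Y = H(R_Y)$. The subspace $H(R)$ is disjoint from $R$, since a common element $t$ would give $0 = t + t \in R$. In particular, it contains no unit vector.

Let $A \subseteq \F^Y$ be any subspace with no unit vector. Its \emph{core} $T$ is the set of coordinates at which some vector of $A$ is nonzero. We say that $A$ has
\begin{itemize}
\item \emph{clause type} if $A = 0$;
\item \emph{pair type} if $T = \{p, q\}$ has two elements, so that $A = \{0, e_p + e_q\}$;
\item \emph{parity type} if $|T| \geq 3$ and $A$ consists of the even-weight vectors supported on $T$;
\item \emph{rigid type} otherwise.
\end{itemize}
In the rigid type, $|T| \geq 3$, and for each $p \in T$ there is $q \in T$ with $e_p + e_q \notin A$. Otherwise $A$ would contain all even-weight vectors on $T$ and, having no unit vector, nothing else.

The core and type of a critical set $Y$ are those of $H_Y$. Examples of the four types, in order, are
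\[
\{P, Q, \neg(P \wedge Q)\}, \qquad \{P, \neg Q, R \wedge (P \leftrightarrow Q)\}, \qquad \{P, Q, P \oplus Q\},
\]
and the Condorcet cycle $\{a \succ b,\ b \succ c,\ c \succ a\}$. Every set $\{p, \neg p\}$ is critical of pair type.

\subsection{The Main Question}

We make no further assumption on the agenda.

\begin{tcolorbox}
For an arbitrary agenda $\agenda$, which PI rules are consistent?
\end{tcolorbox}

\section{Setting up the Main Problem}
\label{sec:setup}

An \emph{$n$-ary operation} on $\F^Y$ is a family $\varphi = (\varphi_p)_{p \in Y}$ of functions $\F^n \to \F$. It acts on a matrix with rows indexed by $Y$ and with $n$ columns, by applying $\varphi_p$ to row $p$. The resulting vector is the \emph{outcome}. We say that $\varphi$ \emph{preserves} $\sigma \subseteq \F^Y$ if the outcome lies in $\sigma$ whenever all the columns do. A \emph{term} of $\varphi$ is an operation built from $\varphi$ and projections by composition. A term preserves every set that $\varphi$ preserves. We write $A^c$ for $\F^Y \setminus A$.

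If $f$ is consistent and $Y$ is critical, then the operation $\varphi_p = f_{\neg p}$ computes the group's pattern from the judges' patterns, so it preserves $R_Y$. We therefore study operations that preserve a critical relation, starting with a single judge.

\begin{lem}
\label{lem:unary}
Let a unary operation $\psi$ preserve a critical relation $\sigma$, and suppose that $\psi(b) = 0$ for some $b \in \F^Y$. Then $\psi(x) = x + b$ for all $x$, and $b \in H(\sigma)$.
\end{lem}
\begin{proof}
Each $\psi_p$ is either the constant $0$ or the map $x \mapsto x + b_p$. Let $D$ be the set of coordinates of the second kind. Let $\sigma_D$ be the projection of $\sigma$ to $D$, and let $\sigma_0 \subseteq \sigma_D$ consist of the vectors whose extension by zeros lies in $\sigma$. Preservation gives $\sigma_D + b|_D \subseteq \sigma_0$, so $\sigma_0 = \sigma_D$ by counting. If some $p$ lay outside $D$, then $e_p \in \sigma$ would give $0 \in \sigma_D = \sigma_0$, and hence $0 \in \sigma$. So $D = Y$ and $\sigma + b = \sigma$.
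\end{proof}

The next lemma is a case of Zhuk's description of key relations \cite{Zhuk}. We include a proof because we need the terms that it produces.

\begin{lem}
\label{lem:key}
Let $\varphi$ preserve a critical relation $R$. Then there is a subspace $A$, disjoint from $R$, such that $\varphi$ preserves $A^c$. Moreover, for each $t \in A$ there are a term $\tau$ of $\varphi$ and vectors $s^2, \ldots, s^l \in A^c$ such that
\[
\tau(x, s^2, \ldots, s^l) = x + t \quad \text{for all } x \in \F^Y.
\]
\end{lem}
\begin{proof}
Among the sets that contain $R$, omit $0$ and are preserved by $\varphi$, choose a maximal one, $\sigma$. It is a critical relation. Let $t \notin \sigma$. By maximality, the closure of $\sigma \cup \{t\}$ under $\varphi$ contains $0$. So $\tau(t, s^2, \ldots, s^l) = 0$ for some term $\tau$ and some $s^j \in \sigma$. The unary operation $x \mapsto \tau(x, s^2, \ldots, s^l)$ preserves $\sigma$. By Lemma~\ref{lem:unary} it is translation by $t$, and $t \in H(\sigma)$. As $H(\sigma)$ is disjoint from $\sigma$, it is exactly the complement of $\sigma$. Take $A = H(\sigma)$.
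\end{proof}

The subspace $A$ comes from a maximal choice and depends on the rule, so two questions remain.

\begin{tcolorbox}
What do the operations preserving $A^c$ look like? Can $A$ be replaced by a subspace that is visible in $R$ itself?
\end{tcolorbox}

\section{The Main Theorem}
\label{sec:main}

We take these questions in order. Call an entry of a matrix \emph{pivotal} if flipping it changes the outcome.

\begin{prop}
\label{prop:flat}
Let $A \subseteq \F^Y$ be a subspace with no unit vector and with core $T$. Let the $n$-ary operation $\varphi$ preserve $A^c$, and suppose that no $\varphi_p$ is the constant $1$. If $A = 0$, then every matrix with outcome $0$ has a zero column. If $A \neq 0$, then there is a nonempty $S \subseteq [n]$ such that:
\begin{enumerate}
\item for $p \in T$, the function $\varphi_p$ depends only on the arguments in $S$;
\item for $p \notin T$, if $\varphi_p(x) = 0$ then $x_j = 0$ for all $j \in S$;
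\item in the pair type, with $T = \{p, q\}$, we have $\varphi_q = \flip(\varphi_p)$;
\item in the parity type, $\varphi_p = \fXOR_S + c_p$ for $p \in T$, where $|S| + \sum_{p \in T} c_p = 1$ in $\F$;
\item in the rigid type, $S = \{j\}$, and there is $t \in A$ with $\varphi_p(x) = x_j + t_p$ for $p \in T$.
\end{enumerate}
\end{prop}
\begin{proof}
The hypothesis says that a matrix with outcome in $A$ has a column in $A$. This settles the case $A = 0$, so let $A \neq 0$.

No $\varphi_p$ is the constant $0$. Otherwise, fill each other row $q$ with a zero of $\varphi_q$. Since $e_p \notin A$, we can fill row $p$ so that no column lies in $A$, and yet the outcome is $0$. So every $\varphi_p$ is nonconstant.

\emph{Pair and parity types.} For each $p \notin T$, fix a row $x_p$ with $\varphi_p(x_p) = 0$. Let $W$ be the set of columns in which all these rows vanish, with $W = [n]$ if $T = Y$. A column outside $W$ never lies in $A$. Hence, for any rows $x_p$ with $p \in T$,
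\begin{equation}
\label{eq:odd}
\sum_{p \in T} x_p \text{ equals } \mathbf{1} \text{ on } W \quad \Longrightarrow \quad \sum_{p \in T} \varphi_p(x_p) = 1.
\end{equation}
Any one row $x_p$ can be completed to satisfy the left side, which stays true when $x_p$ is changed outside $W$. So $\varphi_p$ depends only on $W$. Let $S$ be the set of arguments on which some $\varphi_p$ with $p \in T$ depends. Then $S$ is nonempty and lies in $W$ for every choice of the fixed rows. This gives (1) and (2).

If $T = \{p, q\}$, then taking $x_q = x_p + \mathbf{1}$ gives (3). Suppose $|T| \geq 3$, and take distinct $p, q \in T$ and any $x, y, u \in \F^n$. Complete $x_p = x$ and $x_q = y$ to rows with sum $\mathbf{1}$, and then add $u$ to both. By \eqref{eq:odd},
\[
\varphi_p(x) + \varphi_p(x + u) = \varphi_q(y) + \varphi_q(y + u).
\]
So this quantity depends only on $u$, and it is therefore additive in $u$. It follows that $\varphi_p = \fXOR_S + c_p$ for all $p \in T$, and \eqref{eq:odd} gives the equation in (4).

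\emph{Rigid type.} Among the matrices with outcome in $A$, choose $M$ with as few columns in $A$ as possible. Every entry of such a column is pivotal, since flipping it takes the column out of $A$.

Suppose that two columns $j$ and $j'$ lie in $A$. Choose $p \in T$ and $a \in A$ with $a_p = 1$. Adding $a$ to column $j$ adds $a$ to the outcome, so it gives another minimizing matrix, in which the entry $(p, j')$ must be pivotal. Thus flipping both $(p, j)$ and $(p, j')$ in $M$ leaves the outcome unchanged. It also takes two columns out of $A$, a contradiction.

So exactly one column $j$ of $M$ lies in $A$. Regard the outcome as a function $\psi$ of that column, with the other columns fixed. Then $\psi(x) = x + t$ for some $t \in A$.

Call a flip of an entry $(p, j')$ \emph{safe} if $p \in T$, $j' \neq j$, and column $j'$ stays outside $A$. We claim that a safe flip does not change $\psi$. The new function $\psi'$ preserves $A^c$ and agrees with $\psi$ outside coordinate $p$. Since $A$ contains vectors with either value at $p$, the image of $\psi'$ contains some $a \in A$. Lemma~\ref{lem:unary}, applied to $\psi' + a$ and $A^c$, shows that $\psi'$ is translation by some $t' \in A$. Then $t + t' \in A \cap \{0, e_p\}$, so $t' = t$. The same argument applies to each flip in a sequence of safe flips.

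If flipping $(p, j')$ is unsafe, where $p \in T$ and $j' \neq j$, then column $j'$ lies in $e_p + A$. Choose $q \in T$ with $e_p + e_q \notin A$. Flipping $(q, j')$ and then $(p, j')$ moves the column to $e_p + e_q + A$ and then to $e_q + A$, so both flips are safe. Hence row $p$ can be changed arbitrarily outside column $j$ without changing $\psi$. This proves (1) and (5) with $S = \{j\}$.

Finally, suppose that $q \notin T$, $\varphi_q(x) = 0$ and $x_j = 1$. Put $x$ in row $q$, and fill each other row outside $T$ with a zero of its function. On the rows in $T$, let column $j$ be $t$ and let every other column be a unit vector. The outcome is $0$ and no column lies in $A$. This contradiction proves (2).
\end{proof}

Next we show that an operation preserving $R$ can tolerate every pattern outside $H(R)$, even though most such patterns may be irrational.

\begin{prop}
\label{prop:extension}
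Every operation that preserves a critical relation $R$ also preserves $H(R)^c$.
\end{prop}
\begin{proof}
Let $\varphi$ preserve $R$, put $H = H(R)$, and take $A$ from Lemma~\ref{lem:key}. It suffices to prove that $A \subseteq H$. Indeed, then $H^c \subseteq A^c$, so $\varphi$ never has outcome $0$ on columns from $H^c$. For $h \in H$, the operation $\varphi + h$ also preserves $R$. The same conclusion for $\varphi + h$ says that $\varphi$ never has outcome $h$ on such columns.

Assume $A \neq 0$, let $T$ be its core, and let $t \in A$. Take $\tau$ and $s^2, \ldots, s^l$ from Lemma~\ref{lem:key}. The term $\tau$ preserves $A^c$ and has no constant component, so Proposition~\ref{prop:flat} provides a set $S$ of its arguments. By (1), $S$ contains the first argument. Since $\tau(0, s^2, \ldots, s^l) = t$ vanishes outside $T$, (2) shows that $s^j$ is supported on $T$ for all $j \in S \setminus \{1\}$.

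\emph{Claim.} Suppose that $\tau(x, u^2, \ldots, u^l) = x + t'$ for all $x$, where $t'$ is supported on $T$ and $u^j \in R$ for all $j \in S \setminus \{1\}$. Then $t' \in H$.

Suppose instead that $r \in R$ and $r + t' \notin R$. Choose a minimal $Y' \subseteq Y$ such that $b = (r + t')|_{Y'}$ is not in the projection $R|_{Y'}$. By minimality, $R|_{Y'} + b$ is a critical relation. The components of $\tau$ in $Y'$ preserve $R|_{Y'}$. Conjugate them by translation by $b$ and apply Lemma~\ref{lem:key}. We obtain a coset $b + A'$, disjoint from $R|_{Y'}$, whose complement these components preserve. Here $A'$ contains no unit vector.

The set $Y'$ contains some $p \in T$, because $r + t'$ agrees with $r$ outside $T$. For each $j \notin S$, flip coordinate $p$ of $u^j$ if necessary, so that $u^j|_{Y'} \notin b + A'$. This does not change $\tau(r, u^2, \ldots, u^l)$, since $\tau_p$ ignores argument $j$. The arguments indexed by $S$ lie in $R$, so their restrictions avoid $b + A'$ as well. On $Y'$, every argument now avoids the coset and the outcome is $b$. This contradiction proves the claim.

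If $S = \{1\}$, the claim gives $t \in H$ at once. This covers the rigid type. In the pair type, each $s^j$ with $j \in S \setminus \{1\}$ is supported on $T$ and lies outside $A$. So it is a unit vector and lies in $R$, and again $t \in H$.

There remains the parity type with $|S| \geq 2$. Replace each $s^j$ with $j \in S \setminus \{1\}$ by any unit vector supported on $T$. The rows outside $T$ are unchanged, so by (4) we still obtain a translation by a vector $t'$ supported on $T$. The claim gives $t' \in H$. Changing one of the unit vectors from $e_p$ to $e_q$ changes $t'$ by $e_p + e_q$. So $H$ contains all these sums, and they span $A$.
\end{proof}

The two propositions give the classification.

\begin{thm}
\label{thm:main}
Let $\agenda$ be any agenda, let $n \geq 1$, and let $f$ be a PI rule. Then $f$ is consistent if and only if each critical set $Y$, with core $T$, satisfies one of the following.
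\begin{enumerate}
\item[(a)] Some $f_p$ with $p \in Y$ is the constant $0$.
\item[(b)] $Y$ has clause type, and $\bigcap_{p \in Y} C_p \neq \emptyset$ whenever each $C_p$ wins $p$.
\item[(c)] $Y$ does not have clause type, and there is a nonempty set $S$ of judges with the following properties. Every coalition that wins a member of $Y \setminus T$ contains $S$. The functions $f_p$ with $p \in T$ depend only on $S$. Finally:
\begin{itemize}
\item in the pair type, with $T = \{p, q\}$, we have $f_q = \flip(f_p)$;
\item in the parity type, $f_p = \fXOR_S + b_p$ for $p \in T$, where
\[
\sum_{p \in T} b_p \equiv (|S| - 1)(|T| - 1) \pmod 2;
\]
\item in the rigid type, $S = \{j\}$, and there is $t \in H_Y$ with $f_p(x) = x_j + t_p$ for $p \in T$.
\end{itemize}
\end{enumerate}
\end{thm}
\begin{proof}
Put $\varphi_p = \flip(f_p)$. Then (a) says that some $\varphi_p$ is the constant $1$, while (b) and (c) are the conclusions of Proposition~\ref{prop:flat} for $A = H_Y$. In the parity type the constants are related by $b_p = c_p + |S| + 1$. If $f$ is consistent, then $\varphi$ preserves $R_Y$, and hence $H_Y^c$ by Proposition~\ref{prop:extension}. So the conditions are necessary.

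Conversely, suppose that they hold and that the group accepts all of some critical set $Y$. Then (a) fails. Under (b), some judge accepts all of $Y$, which is impossible. Under (c), every judge in $S$ accepts all of $Y \setminus T$, so that judge's pattern is supported on $T$ and lies outside $H_Y$.

In the pair type, each judge in $S$ then accepts exactly one of $p$ and $q$, and so does the group. In the parity type, each judge in $S$ rejects an odd number of members of $T$. So does the group, because $|S| + \sum c_p = 1$. In the rigid type, the group accepts all of $T$ only if judge $j$ has the pattern $t \in H_Y$. Each case gives a contradiction.
\end{proof}

\section{Arrovian Rules, One Proposition at a Time}
\label{sec:blocks}

We now ask which functions can decide a given proposition in an Arrovian rule. For such a rule, case (a) of Theorem~\ref{thm:main} never occurs. In case (c), all the constants $b_p$ and $t_p$ vanish, and $|S|$ is odd in the parity type.

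\begin{lem}
\label{lem:meet}
Let $f$ be Arrovian and let $Y$ be critical. Choose a winning coalition for each member of some nonempty $Y' \subseteq Y$. These coalitions have a judge in common, unless $Y$ has pair or parity type, $Y'$ contains at least two members of the core, and the functions on the core are not monotone.
\end{lem}
\begin{proof}
In the clause type, choose $[n]$ for the members of $Y \setminus Y'$. In the other types, the coalitions for members outside the core contain $S$. Those for members of the core meet $S$, since $f_p(0) = 0$. So we are done if $Y'$ has at most one member in the core, or if $|S| = 1$. The latter covers the rigid type and the monotone parity type.

In the monotone pair type, let $C_p$ and $C_q$ be the two coalitions on the core. Then $C_p \cap S$ wins $p$ and $C_q \cap S$ wins $q$. If these were disjoint, the complement of $C_p \cap S$ would win $q$, contrary to $f_q = \flip(f_p)$.
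\end{proof}

We use the conditional entailment graph of Nehring and Puppe \cite{NP10}, with labels added. Its vertex set is $\agenda$. For each critical set $Y$ and distinct $p, q \in Y$, it has an arc $p \to \neg q$. The arc is \emph{loose} if $Y$ has pair or parity type and $p, q$ both lie in its core. Otherwise it is \emph{tight}.

A \emph{block} is a strongly connected component. Negating all vertices reverses the arcs and keeps their labels, so if $B$ is a block then so is $\neg B$. We call a block $B$
\begin{itemize}
\item \emph{tight} if it contains both ends of a tight arc;
\item \emph{conjunctive} if some critical set has distinct members $p, q, r$ with $p, q, \neg r \in B$.
\end{itemize}

\begin{lem}
\label{lem:blocks}
\begin{enumerate}
\item If $p, q$ are distinct members of a core, then $p$ and $\neg q$ lie in the same block. A core with at least three members lies in a block $B$ with $B = \neg B$.
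\item An Arrovian rule uses the same function throughout a block. If the block is tight, this function is monotone.
\end{enumerate}
\end{lem}
\begin{proof}
(1) A vector space is not the union of two proper subspaces, so some $t \in H_Y$ has $t_p = t_q = 1$. Negate the members of $Y$ at which $t$ is $1$. The new set has the patterns $R_Y + t = R_Y$, so it is critical. It gives the arc $\neg q \to p$, and $Y$ gives $p \to \neg q$. If $r$ is a third member of the core, then $p, \neg q, r, \neg p, q$ all lie in one block.

(2) Along a loose arc $p \to \neg q$, Theorem~\ref{thm:main} gives $f_p = f_{\neg q}$. Along a tight arc, every coalition winning $p$ meets every coalition winning $q$, by Lemma~\ref{lem:meet}. So every superset of a coalition winning $p$ wins $\neg q$. In both cases $f_p \leq f_{\neg q}$, and both assertions follow.
\end{proof}

\begin{thm}
\label{thm:blocks}
Let $B$ be a block of any agenda, and let $\mathcal{F}_n$ be the set of functions used on $B$ by Arrovian rules with $n$ judges.
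\begin{enumerate}
\item If $B$ is conjunctive and $B \neq \neg B$, then $\mathcal{F}_n = \{\fAND_S : S \neq \emptyset\}$. The functions used on $\neg B$ are then the $\fOR_S$.
\item If $B = \neg B$ is conjunctive and not tight, then $\mathcal{F}_n = \{\fXOR_S : |S| \text{ odd}\}$.
\item If $B = \neg B$ is conjunctive and tight, then $\mathcal{F}_n$ consists of the dictatorships $x \mapsto x_j$.
\item If neither $B$ nor $\neg B$ is conjunctive, then $\log |\mathcal{F}_n|$ is $\Theta(2^n / \sqrt{n})$ when $B$ is tight and $\Theta(2^n)$ when it is not.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Restrictions.} Let $h \in \mathcal{F}_n$, and suppose that $p, q, r \in Y$ show $B$ to be conjunctive. If $B$ is not tight, then the arcs $p \to \neg r$ and $q \to \neg r$ given by $Y$ are loose. So $p, q, r$ lie in a core of parity type, $B = \neg B$, and $h$ is an XOR of odd size.

If $B$ is tight, then $h$ is monotone. Let $C$ and $C'$ be winning for $h$. By Lemma~\ref{lem:meet}, the complement of $C \cap C'$ does not win $r$. So $C \cap C'$ wins $\neg r$, and it is winning for $h$. Hence $h = \fAND_S$ for some nonempty $S$. If also $B = \neg B$, then $h = \flip(h)$, which forces $|S| = 1$.

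\emph{Construction.} If $B \neq \neg B$, we may exchange the two blocks so that no path leads from $\neg B$ to $B$. In case (1) no exchange is needed, because of the arc $p \to \neg q$ from $B$ to $\neg B$. Let $h$ be any UP function such that:
\begin{itemize}
\item $h$ is monotone if $B$ is tight;
\item if $B \neq \neg B$, then $h(x) \leq x_1$, and $h$ is an AND if $B$ is conjunctive;
\item if $B = \neg B$, then $h = \flip(h)$, and $h$ is an XOR if $B$ is conjunctive.
\end{itemize}
We show that $h \in \mathcal{F}_n$.

Let $D$ be the set of propositions outside $B$ from which $B$ can be reached. It is a union of blocks. The sets $D$, $\neg D$ and $B \cup \neg B$ are disjoint. Indeed, if $q \in D$ and $\neg q \in D \cup B$, then a path leads from $\neg B$ through $q$ to $B$. This forces $B = \neg B$ and then $q \in B$, a contradiction.

Use $h$ on $B$, $\flip(h)$ on $\neg B$, $\fAND_{[n]}$ on $D$, $\fOR_{[n]}$ on $\neg D$, and the dictator $1$ everywhere else. We check Theorem~\ref{thm:main} for a critical set $Y$. By Lemma~\ref{lem:blocks}(1), a core that meets $D$ also meets $\neg D$, and a core that meets $B$ also meets $\neg B$.

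\emph{Case 1: $Y$ contains some $u \in \neg D$.} Every other member has an arc to $\neg u \in D$, so it lies in $D$. The clause condition therefore holds. If $Y$ has a nonempty core, Lemma~\ref{lem:blocks}(1) shows that the core consists of $u$ and one other member. The pair condition then holds with $S = [n]$.

\emph{Case 2: $Y$ avoids $\neg D$ and contains some $u \in \neg B$.} Every other member lies in $B \cup D$. Put $V = (Y \setminus \{u\}) \cap B$. The core lies in $V \cup \{u\}$, and the members outside $V \cup \{u\}$ are won only by $[n]$.

If $V = \emptyset$, the clause condition holds. If $V = \{v\}$, there are two possibilities. In the pair type, take $S = [n]$. In the clause type, the arc $v \to \neg u$ makes $B$ tight, so $h$ is monotone and the winning coalitions of $h$ and $\flip(h)$ meet.

If $|V| \geq 2$, then $B$ is conjunctive. Suppose first that $B \neq \neg B$, so that $h = \fAND_S$ and $f_u = \fOR_S$. The core is empty or consists of $u$ and one member of $V$, and the condition holds either way. If $B = \neg B$ is tight, then $h$ is a dictator $j$, and the condition of every type holds with $S = \{j\}$. If $B = \neg B$ is not tight, then $Y$ has parity type with core $V \cup \{u\}$, and $h = \fXOR_S$ with $|S|$ odd, as required.

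\emph{Case 3: $Y$ avoids $\neg D$ and $\neg B$.} The core avoids $D$ and $B$, so judge $1$ dictates on it. Every coalition that wins a member of $Y$ contains judge $1$. The condition of every type holds with $S = \{1\}$.

After relabeling the judges, this proves (1)--(3). In case (4), the construction allows all functions $x_1 \wedge h'(x_2, \ldots, x_n)$ with $h'(\mathbf{1}) = 1$ if $B \neq \neg B$, and all UP functions with $h = \flip(h)$ if $B = \neg B$. The only further requirement is monotonicity when $B$ is tight. Without that requirement, each family has $2^{2^{n-1} - 1}$ members.

With it, each family still has $2^{\Omega(2^n/\sqrt{n})}$ members. In the first, let $h'$ be $0$ below a middle layer, $1$ above it, and arbitrary on it. In the second, take majority rule on $2\lfloor n/2 \rfloor$ judges and choose a winner from each complementary pair of tied coalitions. The matching upper bound is Hansel's theorem \cite{Hansel} that there are at most $3^{\binom{n}{\lfloor n/2 \rfloor}}$ monotone functions of $n$ variables.
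\end{proof}

\begin{cor}
\label{cor:monotone}
Let $n \geq 3$. Every Arrovian rule on $\agenda$ is monotone if and only if every block is tight.
\end{cor}
\begin{proof}
One direction is Lemma~\ref{lem:blocks}(2). If a block is not tight, the construction above allows $x_1 \wedge (x_2 \vee \neg x_3)$ or $x_1 + x_2 + x_3$ on it or on its negation.
\end{proof}

\section{Many-Valued Compound Propositions}
\label{sec:many}

Now let $m \geq 2$ premises take values in finite nonempty sets $\Sigma_1, \ldots, \Sigma_m$, and let $g\colon \Sigma_1 \times \cdots \times \Sigma_m \to Z$ be a compound proposition. A profile is a matrix with a row for each premise and a column for each judge. An \emph{Arrovian rule} consists of functions $f_i\colon \Sigma_i^n \to \Sigma_i$ with $f_i(a, \ldots, a) = a$, such that
\[
g\bigl(f_1(\text{row } 1), \ldots, f_m(\text{row } m)\bigr)
\]
depends only on the values of $g$ on the $n$ columns. This is the many-valued form of the normal pairs of \cite{Z}. The rule is \emph{equitable} if each $f_i$ is invariant under some transitive group of permutations of the judges. Anonymous rules are equitable.

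We need two hypotheses, which we state for the first premise.
\begin{itemize}
\item $g$ \emph{separates} it if distinct values $a$ give distinct functions $g(a, \cdot)$.
\item $g$ \emph{conceals} it if there are no disjoint nonempty $A, A' \subseteq \Sigma_1$ and nonempty product set $B = B_2 \times \cdots \times B_m$ such that $A \times B$ and $A' \times B$ are both unions of fibres of $g$.
\end{itemize}
Some hypothesis is needed, since $g(a, b) = (a, b)$ constrains nothing. A Boolean function depending on all $m$ premises satisfies both. It has only two fibres, so a failure of concealment would make it a function of one premise. Every symmetric $g$ conceals its premises, because symmetry would force $A = B_2 = A'$.

Let $M_d \subseteq \C$ consist of $0$ and the $d$-th roots of unity. We multiply elements of $M_d^r$ coordinatewise.

\begin{thm}
\label{thm:many}
Suppose that $g$ separates and conceals every premise, and let $n \geq 2$. The functions $f_1, \ldots, f_m$ form an equitable Arrovian rule if and only if there are $r \geq 1$, an integer $d \geq 1$ coprime to $n$, and injections $\iota_i\colon \Sigma_i \to M_d^r$ such that, for all $a$, $a'$, $i$ and $x$,
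\[
g(a) = g(a') \iff \prod_{i=1}^m \iota_i(a_i) = \prod_{i=1}^m \iota_i(a_i'),
\qquad \text{and} \qquad
\iota_i(f_i(x))^n = \prod_{j=1}^n \iota_i(x_j).
\]
In particular, every equitable Arrovian rule is anonymous.
\end{thm}

Multiplication on $\{0, 1\}$ is AND or OR, according to the labeling, and multiplication on $\{1, -1\}$ is XOR. So the only new ingredients that more truth values allow are larger moduli and combinations of these operations.

We begin with some linear algebra. Let $U$ be a finite-dimensional complex vector space, and let $P\colon U^{\otimes N} \to Q$ be a linear surjection with $\dim Q = r \geq 1$. For $J \subseteq [N]$, write $U_J$ for the tensor product of the factors in $J$. Call $J$ \emph{triangular} for $P$ if there are a basis $w_1, \ldots, w_r$ of $Q$, tensors $v_s \in U_{[N] \setminus J}$ and nonzero linear forms $\psi_s$ on $U_J$ such that
\[
P(v_s \otimes u) \equiv \psi_s(u)\, w_s \pmod{\langle w_1, \ldots, w_{s-1} \rangle} \qquad (u \in U_J,\ 1 \leq s \leq r).
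\]
Each such congruence passes to any nonempty subset of $J$: absorb into $v_s$ a tensor on the discarded factors that keeps $\psi_s$ nonzero.

\begin{lem}
\label{lem:triangular}
Every set of $2^{r^2 + l}$ factors contains a triangular set of size $2^l$.
\end{lem}
\begin{proof}
Let $P'$ be a linear map on $U_{J'} \otimes U_{J''}$ of rank $\rho \geq 2$. We claim that substituting a suitable tensor on one of the two sides leaves a nonzero map of smaller rank. If not, every substitution leaves either zero or a map onto the image of $P'$. Then the bilinear forms $\lambda \circ P'$, for nonzero linear forms $\lambda$ on that image, all have the same left kernel and the same right kernel. Modulo these kernels, they are invertible square matrices of positive size. But for independent $\lambda$ and $\lambda'$, the determinant of $(\lambda + c\lambda') \circ P'$ vanishes for some $c \in \C$. This proves the claim.

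Suppose that we have the first $s - 1$ congruences for a set $J$, where $s \leq r$. Choose $v$ such that $u \mapsto P(v \otimes u)$ is nonzero modulo $\langle w_1, \ldots, w_{s-1} \rangle$. Split $J$ in half and apply the claim, at most $r - 1$ times, until this map has rank one. That gives the $s$-th congruence. The whole process uses fewer than $r^2$ halvings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Suppose that the $\iota_i$ exist. Taking $n$-th powers is a bijection of $M_d^r$, so each $f_i$ is anonymous and preserves unanimity. The $n$-th power of $\prod_i \iota_i(f_i(\text{row } i))$ is the product over all entries of the profile, which can be computed from the values of $g$ on the columns. So the rule is Arrovian.

Conversely, let $(f_i)$ be equitable and Arrovian. Let $N = n^t$, and let $F_i$ apply $f_i$ recursively on an $n$-ary tree of depth $t$. The rule $(F_i)$ is Arrovian by induction on $t$. It is equitable because wreath products of transitive groups are transitive. We take $t$ as large as the steps below require.

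Let $U_i$ be the complex vector space with basis $\Sigma_i$, and extend $g$ to a multilinear map $\Gamma$ into the space with basis $Z$. Let $Q_i$ be the quotient of $U_i$ by the vectors that make $\Gamma$ vanish identically when placed in argument $i$. Then $\Gamma$ descends to $Q_1 \times \cdots \times Q_m$ and is nondegenerate in each argument. The function $F_i$ induces a linear surjection $P_i\colon U_i^{\otimes N} \to Q_i$. Applying Lemma~\ref{lem:triangular} $m$ times, we find two judges $j, j'$ who form a triangular set for every $P_i$.

\emph{Step 1: a judge acts in few ways.} Let $\Lambda$ be the space of linear maps $U_1 \to Q_1$ of the form $a \mapsto P_1(u \otimes a)$, where $a$ is in position $j$ and $u$ is any tensor on the other judges. We claim that $\dim \Lambda \leq \dim Q_1$.

For $i \geq 2$, take data $w_{i,s}$, $v_{i,s}$, $\psi_{i,s}$ showing that $\{j\}$ is triangular for $P_i$. For $s = (s_2, \ldots, s_m)$ and $z \in Z$, let $\lambda_{s,z}(y)$ be the $z$-coordinate of $\Gamma(y, w_{2,s_2}, \ldots, w_{m,s_m})$. By nondegeneracy, these forms span the dual of $Q_1$. List them in lexicographic order of $(s, z)$.

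Let $\nu \in \Lambda$ be annihilated by all the forms before $\lambda_{s,z}$. Then the $z$-coordinate of
\[
\Gamma\bigl(\nu(a_1),\ P_2(v_{2,s_2} \otimes a_2),\ \ldots,\ P_m(v_{m,s_m} \otimes a_m)\bigr)
\]
equals $\phi(a_1) \psi(a_2, \ldots, a_m)$, where $\phi = \lambda_{s,z} \circ \nu$ and $\psi = \prod_{i \geq 2} \psi_{i,s_i}(a_i)$. This function of $a \in \prod_i \Sigma_i$ is constant on the fibres of $g$, by the Arrovian property and multilinearity.

Suppose that two such maps $\nu$ gave independent functions $\phi$ and $\phi'$. Then $a_1 \mapsto (\phi(a_1), \phi'(a_1))$ takes nonzero values on two different lines through the origin. Let $A$ and $A'$ be the preimages of these punctured lines, and let $B$ be the support of $\psi$. The preimages of the same punctured lines under $(\phi\psi, \phi'\psi)$ are $A \times B$ and $A' \times B$. They are unions of fibres, contrary to concealment.

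So requiring annihilation by the forms one after another cuts the dimension of $\Lambda$ by at most one each time. A form that depends linearly on the earlier ones does not cut it at all. At the end only $0$ remains, which proves the claim.

\emph{Step 2: votes are commuting operators.} Since $\{j, j'\}$ is triangular for $P_1$, there are $\varepsilon, \varepsilon' \in U_1$ such that $u \mapsto P_1(u \otimes \varepsilon \otimes \varepsilon')$ is onto $Q_1$. Here $\varepsilon$ and $\varepsilon'$ occupy positions $j$ and $j'$, and we choose them so that none of the forms $\psi_s$ vanishes on $\varepsilon \otimes \varepsilon'$. Thus $\nu \mapsto \nu(\varepsilon)$ maps $\Lambda$ onto $Q_1$. By Step 1 it is a bijection. For $a \in U_1$, define the operator $L_a$ on $Q_1$ by $L_a \nu(\varepsilon) = \nu(a)$.

As the rule is equitable, $\Lambda$ is the same for every judge. So $P_1(u \otimes a) = L_a P_1(u \otimes \varepsilon)$, whichever position $a$ occupies. It follows that $u \mapsto P_1(u \otimes \varepsilon \otimes \varepsilon)$ is also onto. Removing the votes of $j$ and $j'$ in both orders now gives $L_a L_b = L_b L_a$. With $v = P_1(\varepsilon^{\otimes N})$, we have
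\[
P_1(x) = L_{x_1} \cdots L_{x_N} v.
\]

\emph{Step 3: the operators are diagonal.} Let $\mathcal{A}$ be the commutative unital algebra generated by the $L_a$. The map $L \mapsto Lv$ from $\mathcal{A}$ to $Q_1$ is onto, and commutativity then makes it injective. Unanimity gives
\begin{equation}
\label{eq:power}
L_{x_1} \cdots L_{x_N} = L_{F_1(x)}^N \qquad (x \in \Sigma_1^N).
\end{equation}
So the $L_a^N$ with $a \in \Sigma_1$ span $\mathcal{A}$, and $\dim \mathcal{A} \leq |\Sigma_1| \leq N$.

Write $\mathcal{A}$ as a product of local algebras, and work in one factor. If $L_a$ is not a unit there, then $L_a^N = 0$. If $L_a$ and $L_b$ are units, then by \eqref{eq:power} the $N + 1$ products $L_a^k L_b^{N-k}$ are not all distinct, so $L_a L_b^{-1}$ has finite order. An element $y$ of finite order in a local $\C$-algebra is a scalar: a product $\prod_\zeta (y - \zeta)$ over distinct scalars vanishes, and at most one factor is not a unit. So the factor is spanned by one element. Hence $\mathcal{A}$ is a product of copies of $\C$.

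The same argument applies to every premise. After rescaling, we obtain a basis $(b_{i,s})_s$ of $Q_i$ and functions $\chi_{i,s}\colon \Sigma_i \to \C$, each taking the value $1$, such that
\[
P_i(x) = \sum_s \Bigl(\prod_{k=1}^N \chi_{i,s}(x_k)\Bigr) b_{i,s},
\qquad
\prod_{k=1}^N \chi_{i,s}(x_k) = \chi_{i,s}(F_i(x))^N.
\]
Let $G$ be the set of nonzero values of $\chi_{i,s}$. The set of $N$-fold products from $G$ contains $GG \supseteq G$ and is contained in $\{\gamma^N : \gamma \in G\}$. By counting, these sets all coincide. So $G$ is a finite group of order coprime to $N$, and all the $\chi_{i,s}$ take values in one $M_d$ with $d$ coprime to $n$.

We recover $f_i(x)$ from $F_i$ by repeating each vote $n^{t-1}$ times. Since $n$-th powers are injective on $M_d$, this gives $\chi_{i,s}(f_i(x))^n = \prod_{k=1}^n \chi_{i,s}(x_k)$.

\emph{Step 4: the compound is a product.} For $s = (s_1, \ldots, s_m)$, put $\chi_s(a) = \prod_i \chi_{i,s_i}(a_i)$ and $c_s = \Gamma(b_{1,s_1}, \ldots, b_{m,s_m})$. Let $I = \{s : c_s \neq 0\}$. On a profile with columns $a^1, \ldots, a^N$, the group's value of $g$, viewed as a basis vector, is
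\begin{equation}
\label{eq:verdict}
\sum_{s \in I} \chi_s(a^1) \cdots \chi_s(a^N)\, c_s.
\end{equation}
The $\chi_s$ are pairwise nonproportional, because each $P_i$ is onto. For $N \geq \prod_i |\Sigma_i|$, their $(N-1)$-st tensor powers are therefore linearly independent. Indeed, any one can be isolated by a product of linear forms that vanish on the others in turn.

If $g(a) = g(a')$, then replacing $a^1 = a$ by $a'$ never changes \eqref{eq:verdict}, so $\chi_s(a) = \chi_s(a')$ for all $s \in I$. The converse follows by evaluating \eqref{eq:verdict} on unanimous profiles. Take $\iota_i = (\chi_{i,s_i})_{s \in I}$. These maps satisfy both formulas, and they are injective because $g$ separates its premises.
\end{proof}

For example, \L ukasiewicz disjunction $g(a, b) = \min(a + b, k)$ on $\{0, \ldots, k\}$, with $k \geq 2$, has no equitable Arrovian rule for any $n \geq 2$. It satisfies both hypotheses, so consider one coordinate $\chi(a)\chi'(b) = \theta(g(a, b))$ of a product representation. If $\theta(k) \neq 0$, then $\chi$ and $\chi'$ are constant. If $\theta(k) = 0$, then $\theta(1) = 0$, because $\theta(c) \neq 0$ implies $\theta(\min(2c, k)) \neq 0$. So no coordinate distinguishes the values $1$ and $k$.

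\section{Comparison with Existing Literature}
\label{sec:compare}

\subsection{Arrow's Theorem}

Take the propositions $a \succ b$ about a strict ranking of at least three alternatives. The critical sets are the directed cycles. On a cycle of length at least three, every pattern is rational except $0$ and $\mathbf{1}$, so the cycle has rigid type. By Theorem~\ref{thm:main}, a PI rule is consistent exactly when each such cycle contains a comparison that is never accepted, or is decided by a dictator or an inverted dictator. With unanimity, this gives Arrow's Theorem for strict rankings. Without unanimity, compare \cite{W72, Mossel}.

For general agendas, the standard impossibility theorem is the following.

\begin{thm}[\cite{DH10}, see also \cite{DL07}; paraphrased]
If the agenda has a single block and its rational judgments do not form an affine subspace over $\F$, then every Arrovian rule is a dictatorship.
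\end{thm}

This is a case of Theorem~\ref{thm:blocks}(3). If all critical sets had size two, every arc would be an entailment and no path could lead from $p$ to $\neg p$. So the block is conjunctive. If it were not tight, every critical set would equal its core and express a linear equation, and these equations would define the rational judgments.

Theorem~\ref{thm:blocks} needs no assumption on the number of blocks. Related existence results are in \cite{NP10} for monotone rules and in \cite{DL13} in general. That only these kinds of behavior can occur on one proposition also follows from Post's lattice \cite{Post}. Our theorem says which kind occurs where.

\subsection{Classifications of Rules}

\begin{thm}[\cite{NP07}, paraphrased]
A monotone UP rule is consistent if and only if, for every critical set, any winning coalitions for its members have a judge in common.
\end{thm}

Necessity is the monotone case of Lemma~\ref{lem:meet}. Theorem~\ref{thm:main} shows that the same condition is right, without monotonicity or unanimity, at every critical set with no nontrivial symmetry. It also gives the replacement at the other critical sets. For PI rules, monotonicity amounts to strategy-proofness \cite{NP07, DLsp}, so Corollary~\ref{cor:monotone} identifies the agendas on which all Arrovian rules are strategy-proof.

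Without monotonicity, explicit lists of rules were known for particular families of agendas. These include truth-functional agendas \cite{DH09, Z, CFMMS} and symmetric predicates \cite{Filmus}.

\subsection{Clone Theory}

The consistent PI rules on an agenda form a multi-sorted clone on a two-element set \cite{SX}. Zhuk \cite{Zhuk} showed that such clones are determined by disjunctions of linear equations, that is, by complements of affine subspaces. David and Zhuk \cite{DZ} reduced these to a short list of canonical relations for operations with no constant component, and they treated constant components by recursion on the sorts. The kinds of condition in Proposition~\ref{prop:flat} correspond to relations on their list, and we do not claim these kinds as new.

In their description, a rule must preserve every canonical relation definable from the agenda by a quantified conjunctive formula. Proposition~\ref{prop:extension} replaces this family by one explicit subspace for each critical set. The subspace is easy to find, since $H_Y \subseteq R_Y + e_p$ leaves at most $|R_Y|$ translations to test. It serves for all $n$, including for rules with constant components.

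\subsection{More Than Two Truth Values}

Dokow and Holzman \cite{DHnon} give impossibility criteria for many-valued issues. Chase and Filmus \cite{CF} solve the most general form of the normal pair equation for two truth values. In economics the same equation is the problem of consistent aggregation, solved under injectivity and surjectivity assumptions by Acz\'el and Maksa \cite{AM}. Theorem~\ref{thm:many} allows compounds such as $\max$ and truncated addition, which cannot be cancelled. We know of no earlier result of this form. Step 2 of its proof is a linear version of the argument of Eckmann and Hilton \cite{EH}, in which the vector $\varepsilon$ replaces an identity element.

\section{Conclusion and Future Direction}
\label{sec:conclusion}

On a two-valued agenda, the consistent PI rules are determined by the critical sets and their symmetry groups. A critical set with no nontrivial symmetry only asks that coalitions intersect. A critical set with symmetries hands its core to a committee, unless one of its members is never accepted.

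Two limitations remain. First, an agenda can have exponentially many critical sets, and it would be useful to know when a short list of the conditions in Theorem~\ref{thm:main} implies the rest. Second, Theorem~\ref{thm:many} covers only equitable rules, for compounds that separate and conceal their premises. Step 1 of its proof does not use equity, which suggests that all Arrovian rules for these compounds can be described exactly.

\end{document}
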